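# Removing the overfitting bias in Cox regression by symmetry, and the limit imposed by censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the overfitting bias in Cox's proportional hazards model can be removed when one assumes neither a covariate distribution nor sparsity, and when the censoring is non-informative but depends on the covariates in an unknown way. We do assume that the risk scores are bounded, and that the probabilities of an observed event and of complete follow-up are bounded away from zero. Consider $n$ samples with leverages at most $h$; for $p$ covariates and balanced leverages, $h$ is of order $p/n$. We prove that in the worst design the minimax mean squared error for one standardized association parameter is of order $1/n+\mathrm e^{-\Theta(1/h)}$. The upper bound is attained by a randomized convex regression whose error is, up to an exponentially small term, symmetrically distributed about zero. The same symmetry de-biases the cumulative hazard. If $h\log n\to0$, it also yields an asymptotically normal estimator with Cox's classical variance. The lower bound shows that for every fixed $h$ there are designs in which covariate-dependent censoring rules out consistent estimation altogether.

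## 1. Introduction

The theory of Cox regression [1–3] makes few demands on the data. The base hazard is arbitrary, the covariates need not follow any model, and censoring may depend on the covariates in any way, provided it is conditionally independent of the event time. The theory does, however, require the number $p$ of covariates to be small compared with the number $n$ of samples. Otherwise the Maximum Likelihood (ML) estimators overfit and become biased. In medical practice this danger is managed by rules of thumb that ask for a fixed number of events per variable [4].

A quantitative description of the bias has emerged for the regime where $\zeta=p/n$ is fixed. It was obtained with the replica method [5], and with Gaussian comparison inequalities [6]. Massa, Mozeika and Coolen [7] extended the replica theory to censored data, and used it to correct both the association parameters and the cumulative hazard without knowing the parameters of the data-generating distribution; see also [8]. Their theory requires Gaussian risk scores, and a censoring distribution that is the same for all subjects. Moment-based corrections for generalized linear models [9] likewise rely on Gaussian or closely related covariates. Clinical data contain centre indicators, interactions and rare binary traits, and patients with different covariates drop out at different rates. One would therefore like to know how much de-biasing is possible under Cox's own assumptions.

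Without a model for the covariates, the known guarantees stop well short of the proportional regime. For smooth estimating equations, root-$n$ inference with the uncorrected estimator generally requires $p\ll n^{1/2}$ [10, 11]. For identically distributed samples the jackknife extends this to roughly $p\ll n^{2/3}$ [11]. De-biased lasso methods for the Cox model require sparsity [12, 13]. Higher-order orthogonal moments remove any fixed number of orders of bias, using independent copies of the data [14]. With two event times per group, a fixed effect for each group can be eliminated exactly [15, 16], but this exploits the special form of the design.

In this paper we answer the question for arbitrary designs, assuming bounded risk scores and non-negligible follow-up. Let $h$ bound the leverages of the samples. The error that no method can avoid is *exponentially small* in $1/h$, and it is *not zero*. Uniformly over designs, consistent estimation is possible if and only if $h\to0$, and root-$n$ estimation is possible up to $h$ of order $1/\log n$ and no further. For balanced leverages, the number of events per variable that guarantees root-$n$ accuracy is thus of order $\log n$.

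We do not compute the bias and subtract it. Instead we add randomness to the outcomes in such a way that the regression problem acquires a reflection symmetry about the unknown true parameter. This cancels all orders of the bias at once, whatever the design and the censoring.

Several ingredients have precedents. Comparing subjects in pairs to eliminate the base hazard goes back to [15]. Restoring symmetry by trimming is the idea behind the estimators of Powell [17] and Honoré [18] for censored linear models. Our weights $\mathrm e^{\pm\eta/2}$ are those of the exponential loss in boosting [19]. The lower bound is in the tradition of non-identification results for binary panel data [20], where identified sets that shrink exponentially with the panel length are also known [21], and for dependent competing risks [22]. To our knowledge the randomized symmetry, and the matching bounds for arbitrary designs, are new.

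Section 2 fixes the notation and assumptions. Section 3 states the minimax theorem and describes the obstruction caused by censoring. Section 4 derives the symmetry, and Section 5 turns it into de-biasing protocols. Section 6 discusses the results. The longer proofs are given in the Appendices.

## 2. Definitions

The covariate vectors $z_1,\dots,z_n\in\mathbb R^p$ are fixed. Random covariates are covered by conditioning. We assume that their sample covariance matrix is non-singular, so that after an affine transformation
$$
\sum_{i=1}^n z_i=0,\qquad \frac1n\sum_{i=1}^n z_iz_i^{\top}=I,\qquad \max_i\frac{|z_i|^2}{n}\le h\le1 . \tag{1}
$$
The numbers $|z_i|^2/n$ are the *leverages*. Their average is $\zeta=p/n$, so $\zeta\le h$. We call the leverages balanced if $h$ is of order $\zeta$. Nothing else is assumed about the design.

Subject $i$ has risk score $\eta_i=\beta_0\cdot z_i$ and an event time $T_i$ with cumulative hazard $\mathrm e^{\eta_i}\Lambda_0(t)$, where $\Lambda_0$ is continuous and unknown. The censoring time $C_i$ has an unknown distribution, which may be different for every subject. All $T_i$ and $C_i$ are independent. We use the data up to a horizon $\tau$, and observe
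$$
t_i=\min\{T_i,C_i,\tau\},\qquad \Delta_i=\mathbb 1\{T_i\le\min(C_i,\tau)\}.
$$
Throughout we assume that, for a known constant $L\ge1$ and all $i$,
$$
|\eta_i|\le L,\qquad \mathrm e^{-L}\le\Lambda_0(\tau)\le \mathrm e^{L},\qquad \mathrm{Prob}(C_i\ge\tau)\ge \mathrm e^{-L}. \tag{2}
$$
The expected number of events is then of order $n$. For balanced leverages, $1/h$ is therefore proportional to the number of events per variable.

Brackets $\langle\cdot\rangle$ denote averages over the outcomes and over any randomization. The letters $c$ and $K$ denote positive constants that depend only on $L$ and may change from line to line. We write
$$
N_i(s)=\Delta_i\mathbb 1\{t_i\le s\},\qquad Y_i(s)=\mathbb 1\{t_i\ge s\},\qquad y_i(s)=\langle Y_i(s)\rangle .
$$
By (2), $y_i(s)\ge c$ on $[0,\tau]$. The processes $M_i(t)=N_i(t)-\int_0^tY_i\mathrm e^{\eta_i}\mathrm d\Lambda_0$ are orthogonal martingales. Time integrals without limits run over $[0,\tau]$. Finally, $[v]_r$ is the number $v$ clipped to $[-r,r]$, and $\chi_r(v)=v-[v]_r$.

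## 3. The unavoidable error in the overfitting regime

Every linear combination of association parameters is a multiple of $u\cdot\beta_0$ for a unit vector $u$. We define
$$
\mathcal R(n,h)=\sup_{p,\,z_1,\dots,z_n,\,u}\ \ \inf_{\hat\theta}\ \ \sup\ \big\langle(\hat\theta-u\cdot\beta_0)^2\big\rangle .
$$
The first supremum is over designs obeying (1) and unit vectors $u$. The infimum is over all estimators, randomized or not. The last supremum is over $\beta_0$, $\Lambda_0$ and censoring distributions obeying (2).

**Theorem 1.** *For all $2/n\le h\le1$,*
$$
c\Big(\frac1n+\mathrm e^{-K/h}\Big)\ \le\ \mathcal R(n,h)\ \le\ K\Big(\frac1n+\mathrm e^{-c/h}\Big). \tag{3}
$$

Thus $\mathcal R\to0$ as $n\to\infty$ if and only if $h\to0$. Moreover $n\mathcal R$ stays bounded if $h\log n$ is below a small constant, and diverges if $h\log n$ exceeds a large one.

The upper bound is part of Theorem 3 below. The exponential term in the lower bound expresses an exact loss of identifiability.

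**Theorem 2.** *Let $0<h\le1$ and $n\ge72/h^2$. There exist a design obeying (1) with $p\ge hn/8$, a unit vector $u$, and two prior distributions on models obeying (2), with the following properties. The data have exactly the same distribution under the two priors. The quantity $u\cdot\beta_0$ is constant under each prior, and its two values differ by at least $\mathrm e^{-K/h}$.*

The design describes a multi-centre study. Each centre has its own dose effect, and contains one treated subject who receives a half dose. The target is the common treatment effect. The censoring rate is chosen such that all subjects leave the risk set at the same total rate. The recorded times are then uninformative, and the distribution of the data depends on only finitely many moments of the centre effects. These moments can be adjusted to conceal a treatment effect. Appendix D gives the details.

Censoring is non-informative in every model used in this construction. However, the centre effects cannot be learned from a bounded number of subjects, so they act as a frailty shared by the event and the censoring.

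## 4. A reflection symmetry of the Cox model

### 4.1. Pairs of subjects

For a pair $e=(i,j)$ we put
$$
x_e=z_i-z_j,\qquad \mu_e=\beta_0\cdot x_e,\qquad \sigma_e=\Delta_i\mathbb 1\{t_j\ge t_i\}-\Delta_j\mathbb 1\{t_i\ge t_j\}.
$$
The sign $\sigma_e\in\{0,\pm1\}$ records which of the two subjects, if either, had an event while the other was still at risk. Since $\mathrm{Prob}(\sigma_e=1)=\mathrm e^{\eta_i}\int y_iy_j\,\mathrm d\Lambda_0$, and similarly for $\sigma_e=-1$, we have
$$
\mathrm{Prob}(\sigma_e=\pm1)=\pi_e\,\mathrm e^{\pm\mu_e/2},\qquad \pi_e=\mathrm e^{(\eta_i+\eta_j)/2}\int y_iy_j\,\mathrm d\Lambda_0\ \ge c. \tag{4}
$$
The base hazard and the censoring enter only through $\pi_e$.

Now draw an independent random variable $\omega_e>0$ with density $\frac12\mathrm e^{-\omega/2}$. With $a=2L+2$, define the non-increasing function
$$
\psi_e(v)=\sigma_e\min\big\{(\omega_e-a-\sigma_ev)_+,\ 4a\big\}. \tag{5}
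$$
It can be computed from the data. Near the true value $v=\mu_e$ it is indistinguishable from the score of a linear regression with symmetric noise. To state this, let $\phi(s)=[\chi_1(s)]_{4a}$. This function is odd, vanishes on $[-1,1]$, has slope one on $[1,4a+1]$, and is constant beyond.

**Lemma 1.** *Let $\xi_e=\sigma_e\min\{(\omega_e-a-\sigma_e\mu_e+1)_+,\,4a+2\}$. Then*
$$
\psi_e(\mu_e+d)=\phi(\xi_e-d)\qquad\text{for all }|d|\le1. \tag{6}
$$
*The distribution of $\xi_e$ is symmetric about zero. It has atoms at $0$ and $\pm(4a+2)$, and a density of at least $c$ between them. In particular, $\xi_e$ is distributed as $Q_e(g)$, with $g$ standard Gaussian and $Q_e$ odd and $K$-Lipschitz.*

*Proof.* Write $w=\omega_e-a-\sigma_e\mu_e$, so that $\psi_e(\mu_e+d)=\sigma_e\min\{(w-\sigma_ed)_+,4a\}$. If $\sigma_e=0$ or $w\le-1$, both sides of (6) vanish. If $\sigma_e\neq0$ and $w\ge4a+1$, both equal $4a\sigma_e$. In the remaining case $\xi_e=\sigma_e(w+1)$, and (6) follows by substitution.

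Since $|\mu_e|\le2L$, every $w>-1$ corresponds to a positive $\omega_e$. By (4), the joint density of $\sigma_e=\pm1$ and such a $w$ is
$$
\pi_e\,\mathrm e^{\pm\mu_e/2}\cdot\tfrac12\,\mathrm e^{-(w+a\pm\mu_e)/2}=\tfrac12\pi_e\,\mathrm e^{-(w+a)/2}.
$$
This does not depend on the sign, which proves the symmetry and the density bound. The quantile function of $\xi_e$ is therefore $K$-Lipschitz. Composing it with the Gaussian distribution function gives $Q_e$. ∎

### 4.2. The estimator

We need disjoint pairs whose differences $x_e$ explore all directions, for every design. Let $\mathcal G$ be a graph on the $n$ subjects, with degrees at most four, such that
$$
\sum_{(i,j)\in\mathcal G}(f_i-f_j)^2\ge c\sum_if_i^2\qquad\text{whenever}\quad \sum_if_i=0. \tag{7}
$$
Four-regular graphs with this property exist for all sufficiently large $n$ [23], and for the remaining $n$ a path will do. Colour the edges greedily with seven colours, so that edges of the same colour are disjoint.

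Give each subject an independent, uniformly random *label*, consisting of a fold $k\in\{1,\dots,6\}$ and a colour. Let $F_k$ be the set of subjects in fold $k$. Let $\mathcal M_k$ be the set of edges whose two ends lie in $F_k$ and both carry the colour of the edge. All these pairs are disjoint. Hence, given the labels, their variables $\xi_e$ are independent.

We define $\hat b_k\in\mathbb R^p$ as the solution of
$$
\frac1n\sum_{e\in\mathcal M_k}x_e\big[\psi_e(b\cdot x_e)-\chi_a(b\cdot x_e)\big]=\varepsilon\,b,\qquad \varepsilon=\mathrm e^{-c_\star/h}. \tag{8}
$$
Here $c_\star>0$ depends only on $L$, and is fixed in Appendix B. Equation (8) is the stationarity condition of a strongly convex, piecewise quadratic function. Its solution always exists and is unique.

For the analysis we compare $\hat b_k-\beta_0$ with the solution $\delta_k$ of
$$
\frac1n\sum_{e\in\mathcal M_k}x_e\big[\phi(\xi_e-\delta\cdot x_e)-\chi_1(\delta\cdot x_e)\big]=\varepsilon\,\delta. \tag{9}
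$$
This solution is an odd function of $(\xi_e)$, so it is symmetrically distributed. By (6), the two equations agree for $b=\beta_0+\delta$, apart from a term $\varepsilon\beta_0$ and the pairs with $|\delta\cdot x_e|>1$.

The symmetry also shows that such pairs are rare. Gaussian concentration confines $\delta_k\cdot x_e$ to within order $\sqrt h$ of its mean, and that mean is exactly zero. A given pair is therefore exceptional with probability of order $\mathrm e^{-c/h}$. This is the origin of the exponential term in (3).

## 5. De-biasing protocols

### 5.1. Association parameters and cumulative hazard

Breslow's estimator places the full relative risk $\mathrm e^{\hat b\cdot z}$ in its denominator. It is then biased even when $\hat b$ is not, because the exponential is convex. We divide the relative risk equally between numerator and denominator. With $v_i=[\hat b_1\cdot z_i]_{L+1}$ and $0/0=0$, let
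$$
\tilde\Lambda(t)=\int_0^t\frac{\sum_{i\in F_2}\mathrm e^{-v_i/2}\,\mathrm dN_i(s)}{\sum_{i\in F_2}\mathrm e^{v_i/2}\,Y_i(s)}. \tag{10}
$$
For symmetric errors in the $v_i$, the two inflation factors cancel.

**Theorem 3.** *Assume (1) and (2). Given the labels, $\delta_1,\dots,\delta_6$ are independent and symmetrically distributed. For all $k$ and all unit vectors $u$,*
$$
\big\langle|\hat b_k-\beta_0-\delta_k|^2\big\rangle\le K\varepsilon,\qquad \big\langle(u\cdot\delta_k)^2\big\rangle\le K/n. \tag{11}
$$
*Moreover:*

*(a) The bias and the error obey $|\langle\hat b_k\rangle-\beta_0|^2\le K\varepsilon$ and $\langle(u\cdot\hat b_k-u\cdot\beta_0)^2\rangle\le K(1/n+\varepsilon)$.*

*(b) The interval $[\min_ku\cdot\hat b_k-\varepsilon^{1/4},\ \max_ku\cdot\hat b_k+\varepsilon^{1/4}]$ contains $u\cdot\beta_0$ with probability at least $31/32-K\varepsilon^{1/2}$.*

*(c) The cumulative hazard estimator obeys $\langle\sup_{t\le\tau}|\tilde\Lambda(t)-\Lambda_0(t)|^2\rangle\le K(1/n+\varepsilon)$.*

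The proof is in Appendices A and B. The statements hold for finite $n$, and the estimators use no information about the model beyond $L$ and $\tau$. The interval in (b) is the convex hull construction of [24].

### 5.2. Recovering the classical variance

Pairing and randomization cost a constant factor in variance. One further step recovers it. Define the mean covariate of the risk set and Cox's information matrix by
$$
\bar z(s)=\frac{\sum_iy_i\mathrm e^{\eta_i}z_i}{\sum_iy_i\mathrm e^{\eta_i}},\qquad
\mathcal I=\frac1n\int\sum_iy_i\mathrm e^{\eta_i}(z_i-\bar z)(z_i-\bar z)^{\top}\mathrm d\Lambda_0 .
$$
By (1) and (2), $|\bar z|\le K$ and $cI\preceq\mathcal I\preceq KI$.

Count folds modulo six. For fold $k$, put $b=\hat b_{k+1}$, $m_i=\hat b_{k+2}\cdot z_i$ and $S(s)=\sum_{l\in F_k}Y_l(s)\mathrm e^{m_l}$, and define
$$
U_k=\frac6n\sum_{i,j\in F_k}\int\frac{Y_j(s)\,\mathrm e^{(m_i+m_j)/2}}{S(s)}\,(z_i-z_j)\,\mathrm e^{-b\cdot(z_i-z_j)/2}\,\mathrm dN_i(s). \tag{12}
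$$
If the two preliminary estimators were equal, (12) would be Cox's score. Keeping them independent makes its compensator an odd function of $b-\beta_0$.

Let $\hat{\mathcal I}_k$ be $6/n$ times the observed information of the partial likelihood of fold $k+2$, evaluated at $\hat b_{k+2}$. With the inverse of a singular matrix read as zero, our final estimator is
$$
\tilde\beta=\frac16\sum_{k=1}^6\big(\hat b_{k+1}+\hat{\mathcal I}_k^{-1}U_k\big). \tag{13}
$$

**Theorem 4.** *Consider any sequence of designs and models obeying (1) and (2), with $L$ fixed and $h\log n\to0$, and any sequence of unit vectors $u$. Then*
$$
u\cdot(\tilde\beta-\beta_0)=\frac1n\sum_{i=1}^n\int u\cdot\mathcal I^{-1}(z_i-\bar z)\,\mathrm dM_i+o_P(n^{-1/2}), \tag{14}
$$
*and $\sqrt n\,u\cdot(\tilde\beta-\beta_0)\big/(u\cdot\hat{\mathcal I}_1^{-1}u)^{1/2}$ converges in distribution to a standard Gaussian variable.*

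The proof is in Appendix C. Expansion (14) is the one that Cox's estimator has for fixed $p$ [2], where it is semiparametrically efficient [3]. For balanced leverages it is thus available for all $p=o(n/\log n)$. By Theorem 1, no estimator can achieve it in every design once $h\log n$ exceeds a large constant.

## 6. Conclusion

We have studied overfitting in the Cox model for arbitrary designs and arbitrary non-informative censoring, under the boundedness and follow-up conditions (2). There are three main outcomes.

First, a randomization of paired outcomes reduces the bias of the association parameters to an exponentially small level, and gives the same accuracy for the cumulative hazard. No order parameter equations have to be solved. Second, ordinary Wald inference with the classical variance can be restored whenever $h\log n\to0$. Third, the exponentially small remainder cannot be removed. Exact de-biasing at fixed $\zeta$, as proposed in [7], therefore needs additional information about the design or the censoring.

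The results have limits. The lower bound concerns the worst design, and says nothing against the Gaussian theory of [5–8]. The bound on the risk scores is used in Lemma 1, so Gaussian risk scores are not covered as they stand. Our constants deteriorate rapidly with $L$, and the pairing scheme was chosen for ease of proof. We have not tested the estimators numerically, and the theorems do not supply a practical numerical value for the required number of events per variable.

Natural next steps are to determine the constant in the exponent of (3), to allow unbounded risk scores, and to treat rare events. Lemma 1 uses only the odds relation (4), so it applies equally to logistic regression.

## Appendix A. Curvature supplied by a random set of pairs

We fix a fold and drop its index. Let
$$
J=\{e\in\mathcal M:\ 2a\le|\xi_e|\le2a+1\},\qquad H_J=\frac1n\sum_{e\in J}x_ex_e^{\top}.
$$
The pairs in $J$ will supply curvature to both (8) and (9). For fixed $h$, the matrix $H_J$ may well be singular. The next lemma shows that any given direction is nevertheless almost entirely well conditioned. Its moment bound is a dimension-free inequality of non-commutative Khintchine type, cf. [25].

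**Lemma 2.** *There are $c_0=c_0(L)>0$ and, on an enlarged probability space, a random matrix $\mathcal B\succeq0$, such that for all $\varepsilon>0$*
$$
(H_J+\varepsilon I)^{-1}\preceq KI+\varepsilon^{-1}\mathcal B,\qquad \langle\mathcal B\rangle\preceq K\mathrm e^{-c_0/h}I. \tag{A.1}
$$

*Proof.* Given the labels, the events $e\in J$ for $e\in\mathcal M$ are independent. By Lemma 1 each has probability at least some $q=q(L)>0$. Thinning $J$ only increases the left-hand side of (A.1), so we may take these probabilities to equal $q$.

As the pairs in $\mathcal M$ are disjoint, $J$ can then be generated as follows. Each subject independently receives one of the seven colours, with probability $\rho=\sqrt q/42$ each, or else no colour. An edge belongs to $J$ if both its ends carry its colour.

Put $\Sigma=n^{-1}\sum_{e\in\mathcal G}x_ex_e^\top$. By (1), (7) and the degree bound, $cI\preceq\Sigma\preceq8I$. The matrices $A_e=n^{-1}\Sigma^{-1/2}x_ex_e^\top\Sigma^{-1/2}$ sum to $I$ and have norms at most $h'=Kh$. Hence $\sum_eA_e^2\preceq h'I$. With $\iota_e=\mathbb 1\{e\in J\}-\rho^2$ we have
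$$
\Sigma^{-1/2}H_J\Sigma^{-1/2}=\rho^2I+X,\qquad X=\sum_{e\in\mathcal G}\iota_eA_e .
$$

We now bound the moments of $X$. Say that an $\mathbb R^p$-valued function $G$ of the colours has degree at most $d$ if it is a sum of functions of at most $d$ subjects each. Write $\|G\|^2=\langle|G|^2\rangle$.

Let $X'$ be the contribution to $X$ of the edges of one colour. Group the subjects into these edges and singletons, and let $\mathsf E_e$ average over the group $e$. Let $G=\sum_SG_S$ be the orthogonal Hoeffding decomposition over sets $S$ of groups; only sets with $|S|\le d$ occur. Since $\iota_e$ has mean zero, multiplication by $X'$ equals $\mathsf R+\mathsf R^*+\mathsf D$, where
$$
\mathsf R=\sum_eA_e\iota_e\mathsf E_e,\qquad \mathsf D=\sum_eA_e(1-\mathsf E_e)\iota_e(1-\mathsf E_e).
$$
The $S$-component of $\mathsf RG$ is $\sum_{e\in S}\iota_eA_eG_{S\setminus e}$. By the Cauchy–Schwarz inequality and $|\iota_e|\le1$,
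$$
\|\mathsf RG\|^2\le(d+1)\sum_S\sum_e\|A_eG_S\|^2\le(d+1)h'\|G\|^2 .
$$
The adjoint $\mathsf R^*$ lowers $|S|$ by one, so by duality it obeys the same bound. The operator $\mathsf D$ preserves each $S$-component, on which it has norm at most $dh'$. Adding the seven colours gives
$$
\|XG\|\le7\big(2\sqrt{(d+1)h'}+dh'\big)\|G\| .
$$
Multiplication by $X$ raises the degree by at most two. Starting from a constant unit vector $u$, we find $\|X^ru\|\le(K\sqrt{rh})^r$ for integers $1\le r\le1/h$.

Let $\Pi$ be the spectral projection of $X$ on $(-\infty,-\rho^2/2)$. Then $\Pi\preceq(2/\rho^2)^{2r}X^{2r}$. Taking $r=\lfloor c/h\rfloor$ with $c$ small gives $\langle\Pi\rangle\preceq\mathrm e^{-2r}I$, which is trivially true also if $r=0$. Finally,
$$
(H_J+\varepsilon I)^{-1}\preceq\Sigma^{-1/2}\big(\rho^2I+X+\tfrac\varepsilon8I\big)^{-1}\Sigma^{-1/2}\preceq\frac2{\rho^2}\Sigma^{-1}+\frac8\varepsilon\,\Sigma^{-1/2}\Pi\,\Sigma^{-1/2}.
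$$
This is (A.1), with $\mathcal B=8\Sigma^{-1/2}\Pi\Sigma^{-1/2}$. ∎

## Appendix B. Accuracy of the symmetric estimator

### B.1. Dependence on the noise

Equation (9) is also the stationarity condition of a strongly convex function, so it has a unique solution $\delta(\xi)$. Both $\phi$ and $\chi_1$ are odd, hence $\delta(-\xi)=-\delta(\xi)$. Together with Lemma 1 this proves the first assertion of Theorem 3.

Let $\delta$ and $\delta'$ be the solutions for $\xi$ and $\xi'$. Let $\alpha_e,\gamma_e\in[0,1]$ be the secant slopes of $\phi$ and $\chi_1$ between their respective arguments in the two equations. Subtracting the equations gives
$$
\delta-\delta'=H^{-1}\frac1n\sum_e\alpha_ex_e(\xi_e-\xi_e'),\qquad H=\varepsilon I+\frac1n\sum_e(\alpha_e+\gamma_e)x_ex_e^\top .
$$
Since $\alpha_e^2\le\alpha_e$, the Cauchy–Schwarz inequality gives, for every $v\in\mathbb R^p$,
$$
|v\cdot(\delta-\delta')|^2\le n^{-1}(v\cdot H^{-1}v)\,|\xi-\xi'|^2 .
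$$
In particular, $\delta(\xi)$ is Lipschitz.

Now let $\xi'$ be close to $\xi$, and let $e\in J$. If $|\delta\cdot x_e|\le3/2$, then $|\xi_e-\delta\cdot x_e|$ lies in the interior of $[1,4a+1]$, so $\alpha_e=1$. Otherwise $\gamma_e=1$. Hence $H\succeq H_J+\varepsilon I$. By Lemma 2, for all $\xi'$ near $\xi$ and all $v$,
$$
|v\cdot(\delta-\delta')|^2\le\frac1n\Big(K|v|^2+\frac{v\cdot\mathcal Bv}{\varepsilon}\Big)|\xi-\xi'|^2 . \tag{B.1}
$$

### B.2. Concentration

We use the Maurey–Pisier inequality [26]. If $g$ is a standard Gaussian vector, $G$ is Lipschitz and $\Phi$ is convex, then
$$
\big\langle\Phi(G(g)-\langle G\rangle)\big\rangle\le\big\langle\Phi\big(\tfrac\pi2|\nabla G(g)|\,g'\big)\big\rangle ,
$$
where $g'$ is an independent standard Gaussian scalar. We apply this conditionally on the labels, with $\xi_e=Q_e(g_e)$, to odd functions of $\delta$. These have mean zero.

First let $|x|^2\le4nh$. By (B.1), the gradient of $G=x\cdot\delta$ has norm at most $K\sqrt h+K(x\cdot\mathcal Bx/n\varepsilon)^{1/2}$. The function $\Phi(s)=(|s|-t)_+^2$ satisfies $\Phi(s+s')\le2\Phi(s)+2s'^2$. Using (A.1) we obtain, for all $t>0$ and some $c_1=c_1(L)>0$,
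$$
\big\langle(|x\cdot\delta|-t)_+^2\big\rangle\le K\big(\mathrm e^{-c_1t^2/h}+\varepsilon^{-1}\mathrm e^{-c_0/h}\big). \tag{B.2}
$$
This applies to each $z_i$ and to each $x_e$ with $e\in\mathcal G$. We now fix
$$
c_\star=\min\{c_1/12,\ c_0/4\},
$$
so that for $t=1/2$ the right-hand side of (B.2) is at most $K\varepsilon^3$.

Next take $\Phi(s)=s^2$. For $G=u\cdot\delta$, (B.1) and (A.1) give $\langle(u\cdot\delta)^2\rangle\le K/n$, which is the second bound in (11).

More generally, let $f:\mathbb R^p\to\mathbb R$ be odd and 1-Lipschitz. We allow $f$ to depend on the labels and on the data and randomization of the other folds. Conditioning on these, and using $\|\mathcal B\|\le\mathrm{Tr}\,\mathcal B$ and $p\le n$, we find
$$
\big\langle f(\delta)^2\big\rangle\le\frac Kn\Big(1+\frac{\langle\mathrm{Tr}\,\mathcal B\rangle}{\varepsilon}\Big)\le K\Big(\frac1n+\varepsilon\Big). \tag{B.3}
$$

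### B.3. Distance between the two solutions

Put $b^*=\beta_0+\delta$. If $|\delta\cdot x_e|\le1$, then $|b^*\cdot x_e|\le a$. By (6), pair $e$ then makes the same contribution to (8) at $b^*$ as it makes to (9). For the other pairs, the expressions in square brackets differ by at most $K|\delta\cdot x_e|$. The residual of (8) at $b^*$ is therefore $r-\varepsilon\beta_0$, where
$$
r=\frac1n\sum_{e\in\mathcal M}x_er_e,\qquad |r_e|\le K\big(|\delta\cdot x_e|-\tfrac12\big)_+ .
$$
As $n^{-1}\sum_{e\in\mathcal M}x_ex_e^\top\preceq2I$, we have $|r|^2\le2n^{-1}\sum_er_e^2$. Summing (B.2) over the at most $2n$ edges of $\mathcal G$ gives $\langle|r|^2\rangle\le K\varepsilon^3$.

For $e\in J$, the function $\chi_a(v)-\psi_e(v)$ has slope at least one everywhere. For $|v|>a$ this is due to $\chi_a$. For $|v|\le a$ we have $|v-\mu_e|\le2a-2$, so that
$$
\omega_e-a-\sigma_ev=|\xi_e|-1-\sigma_e(v-\mu_e)\in[1,4a-2],
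$$
and (5) is in its linear range. For all other pairs the function is non-decreasing.

Taking secant slopes once more gives $\hat b-b^*=\bar H^{-1}(r-\varepsilon\beta_0)$, with a symmetric matrix $\bar H\succeq H_J+\varepsilon I$. Since $\varepsilon\bar H^{-2}\preceq\bar H^{-1}$,
$$
|\hat b-b^*|^2\le2\varepsilon^{-2}|r|^2+2\varepsilon\,\beta_0\cdot(H_J+\varepsilon I)^{-1}\beta_0 .
$$
Here $|\beta_0|^2=n^{-1}\sum_i\eta_i^2\le L^2$. By Lemma 2 the average is at most $K\varepsilon$, which completes the proof of (11).

Part (a) follows because $\langle\delta\rangle=0$. For (b), the six numbers $u\cdot\delta_k$ are all positive, or all negative, with probability at most $2\cdot2^{-6}$. By Markov's inequality, each $|\hat b_k-\beta_0-\delta_k|$ exceeds $\varepsilon^{1/4}$ with probability at most $K\varepsilon^{1/2}$.

We also note that, by (11), the bound (B.3) remains valid with $\hat b-\beta_0$ in place of $\delta$.

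### B.4. The cumulative hazard

Let $n_2=\sum_{i\in F_2}Y_i(\tau)$. By Hoeffding's inequality, the event $\mathcal E=\{n_2\ge cn\}$ fails with probability at most $\mathrm e^{-cn}$.

Condition on the labels and on fold 1. The martingale part of (10) has predictable variation at most $K/\max\{n_2,1\}$. By Doob's inequality, its supremum has mean square at most $K/n$. The compensator of (10) is bounded by $K$, and on $\mathcal E$ it equals $\int_0^t\mathrm e^{\varphi_s(d)}\mathrm d\Lambda_0(s)$, where $d_i=v_i-\eta_i$ and
$$
\varphi_s(d)=\log\frac{\sum_{i\in F_2}Y_i(s)\,\mathrm e^{\eta_i/2}\,\mathrm e^{-d_i/2}}{\sum_{i\in F_2}Y_i(s)\,\mathrm e^{\eta_i/2}\,\mathrm e^{d_i/2}} .
$$
The function $\varphi_s$ is odd. On $\mathcal E$ and for $\max_i|d_i|\le2L+1$, it is bounded by $K$ and has partial derivatives bounded by $K/n$. It is therefore $K$-Lipschitz for the norm $(n^{-1}\sum_id_i^2)^{1/2}$.

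Put $d_i^*=[\delta_1\cdot z_i]_1$. Then
$$
|d_i-d_i^*|\le|(\hat b_1-\beta_0-\delta_1)\cdot z_i|+(|\delta_1\cdot z_i|-1)_+ .
$$
By (1), (11) and (B.2), we get $\langle\mathbb 1_{\mathcal E}\,|\varphi_s(d)-\varphi_s(d^*)|^2\rangle\le K\varepsilon$.

As a function of $\delta_1$, the quantity $\mathbb 1_{\mathcal E}\varphi_s(d^*)$ is odd and $K$-Lipschitz. Otherwise it depends only on the labels and on fold 2. By (B.3), its mean square is at most $K(1/n+\varepsilon)$. On $\mathcal E$ the compensator differs from $\Lambda_0(t)$ by at most $K\int|\varphi_s(d)|\,\mathrm d\Lambda_0$, uniformly in $t$. This proves (c). ∎

## Appendix C. Asymptotic normality

Since $h\log n\to0$, the number $\varepsilon$ tends to zero faster than any power of $n$. Put $\kappa=(h\log n)^{1/4}\to0$, and recall that $h\ge1/n$. By (B.2) with $t=\kappa/2$, a union bound and (11), we have with probability tending to one
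$$
\max_{i,k}|(\hat b_k-\beta_0)\cdot z_i|\le2\kappa . \tag{C.1}
$$

### C.1. Risk sets

The matrix Bernstein inequality [27] concerns independent, centred, symmetric $d\times d$ matrices $X_i$ with $\|X_i\|\le R$ and $\|\sum_i\langle X_i^2\rangle\|\le R'$. It states that
$$
\mathrm{Prob}\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\,\exp\Big(-\frac{t^2}{2R'+2Rt/3}\Big).
$$
Let $\tilde z_i=(1,z_i)$, and define
$$
\Gamma_k(s)=\frac6n\sum_{i\in F_k}Y_i(s)\mathrm e^{\eta_i}\tilde z_i\tilde z_i^\top,\qquad \Gamma(s)=\langle\Gamma_k(s)\rangle .
$$
The inequality applies to $\Gamma_k(s)-\Gamma(s)$ with $R,R'\le Kh$.

Choose a grid of at most $n+2$ times in $[0,\tau]$, such that each open interval between neighbouring grid points contains on average at most one of the $t_i$. On such an interval $\Gamma$ varies by at most $Kh$ in norm. Both $\Gamma_k$ and $\Gamma$ are non-increasing in the matrix order. A union bound over the grid points and their right limits therefore gives $\sup_s\|\Gamma_k(s)-\Gamma(s)\|=o_P(1)$.

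This remains true if the weights $\mathrm e^{\eta_i}$ are multiplied by factors that are uniformly $1+o_P(1)$, as provided by (C.1). For all such weights, the weighted mean and covariance matrix of the risk set of a fold are within $o_P(1)$ of $\bar z(s)$ and $V(s)$, uniformly in $s$. Here $V(s)$ is the covariance matrix of the $z_i$ under the weights $y_i(s)\mathrm e^{\eta_i}$, and $\|V\|\le K$. Consequently, in operator norm,
$$
\hat{\mathcal I}_k=\frac6n\sum_{i\in F_{k+2}}\Delta_iV(t_i)+o_P(1)=\mathcal I+o_P(1). \tag{C.2}
$$
The last step is the Bernstein inequality with $R,R'\le K/n$.

### C.2. The compensator

Write $U_k=D_k+W_k$, where $\mathrm dN_i$ in (12) is replaced by $Y_i\mathrm e^{\eta_i}\mathrm d\Lambda_0$ in $D_k$, and by $\mathrm dM_i$ in $W_k$. Put $d=\hat b_{k+1}-\beta_0$ and $x_{ij}=z_i-z_j$. Symmetrizing in $i$ and $j$ gives the exact identity
$$
D_k=-\sum_{i,j\in F_k}\Omega_{ij}\,x_{ij}\sinh\Big(\frac{d\cdot x_{ij}}2\Big),\qquad
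\Omega_{ij}=\frac6n\int\frac{Y_iY_j\,\mathrm e^{(m_i+m_j+\eta_i+\eta_j)/2}}{S}\,\mathrm d\Lambda_0 .
$$
Section C.1 shows that $\frac12\sum_{ij}\Omega_{ij}x_{ij}x_{ij}^\top=\mathcal I+o_P(1)$.

Let $\mathrm{sh}$ be the function that equals $\sinh$ on $[-2\kappa,2\kappa]$ and is continued along its tangents outside. It is odd, and $1\le\mathrm{sh}'\le\cosh2\kappa$. On the event (C.1) we have $u\cdot(d+\hat{\mathcal I}_k^{-1}D_k)=f(d)$, where
$$
f(v)=u\cdot v-u\cdot\hat{\mathcal I}_k^{-1}\sum_{i,j\in F_k}\Omega_{ij}\,x_{ij}\,\mathrm{sh}\Big(\frac{v\cdot x_{ij}}2\Big).
$$
The function $f$ is odd, and by (C.2) its Lipschitz constant is $o_P(1)$. It depends only on the labels and on folds $k$ and $k+2$. We apply (B.3), for fold $k+1$, to $f$ divided by its Lipschitz constant. This gives
$$
u\cdot\big(\hat b_{k+1}-\beta_0+\hat{\mathcal I}_k^{-1}D_k\big)=o_P(n^{-1/2}). \tag{C.3}
$$

### C.3. The martingale

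Condition on the labels and on folds $k+1$ and $k+2$. We have
$$
W_k=\frac6n\sum_{i\in F_k}\int\varrho_i(s)\big(z_i-\hat z(s)\big)\,\mathrm dM_i(s).
$$
Here $\hat z$ is the mean of the risk set under the weights $\mathrm e^{(m_j+b\cdot z_j)/2}$, and
$$
\varrho_i=\mathrm e^{(m_i-b\cdot z_i)/2}\,S^{-1}\sum_{j\in F_k}Y_j\,\mathrm e^{(m_j+b\cdot z_j)/2}.
$$
Both are predictable. By (C.1) and Section C.1, $\varrho_i=1+o_P(1)$ and $|\hat z-\bar z|=o_P(1)$, uniformly in $i$ and $s$. Together with (1) and (C.2) this yields
$$
\frac1n\sum_{i\in F_k}\int\Big[\varrho_i\,u\cdot\hat{\mathcal I}_k^{-1}(z_i-\hat z)-u\cdot\mathcal I^{-1}(z_i-\bar z)\Big]^2Y_i\mathrm e^{\eta_i}\,\mathrm d\Lambda_0=o_P(1).
$$
Up to a constant, this is the predictable variation of $\sqrt n$ times the difference between the two martingale integrals below. Lenglart's inequality therefore gives
$$
u\cdot\hat{\mathcal I}_k^{-1}W_k=\frac6n\sum_{i\in F_k}\int u\cdot\mathcal I^{-1}(z_i-\bar z)\,\mathrm dM_i+o_P(n^{-1/2}).
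$$
Adding (C.3) and averaging over $k$ proves (14).

After multiplication by $\sqrt n$, the terms of the sum in (14) are independent, centred and bounded by $K\sqrt h\to0$. Their total variance is $u\cdot\mathcal I^{-1}u\in[c,K]$. Lindeberg's theorem and (C.2) complete the proof of Theorem 4. ∎

## Appendix D. Indistinguishable models

### D.1. The design

Let $m=\lceil2/h\rceil+1\le4/h$ and $B=\lfloor n/2m\rfloor$. The condition $n\ge72/h^2$ implies $B\ge nh/9\ge8/h$.

Form $B$ centres of $m$ subjects each. The remaining subjects, at least $n/2$ of them, are references whose covariates are all zero. Each centre $l$ has its own covariate, with coefficient $\alpha_l$. This covariate equals $1/2$ for one treated subject of the centre, $1$ for its other $m-1$ subjects, and $0$ elsewhere. A last covariate indicates the treated subjects, and has coefficient $\theta$. Thus $p=B+1\ge hn/8$.

An affine function $f$ of the covariates takes three kinds of value:

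- $\gamma$ on the references;
- $f_l=\gamma+\alpha_l$ on the untreated subjects of centre $l$;
- $f_l/2+\theta'$ on the treated subject of centre $l$, where $\theta'=\theta+\gamma/2$.

Let $\|f\|^2$ be the sum of its squares over all subjects. Then
$$
\gamma^2\le\frac2n\|f\|^2,\qquad f_l^2\le\frac h2\|f\|^2,\qquad \theta'^2\le\frac2B\|f\|^2 .
$$
The last bound follows by writing $\theta'=(f_l/2+\theta')-f_l/2$, squaring, and summing over $l$.

These bounds show that the design is non-singular, and that every squared value of $f$ is at most $h\|f\|^2$. Hence (1) holds after standardization. They also give $\theta^2\le(4/B+1/n)\|f\|^2$. For $f_i=\beta_0\cdot z_i$ we have $\|f\|^2=n|\beta_0|^2$. Therefore $\theta=\ell\cdot\beta_0$ for a fixed non-zero vector $\ell$ with $|\ell|^2\le37/h$. We take $u=\ell/|\ell|$.

### D.2. The models

Scale time so that $\tau=1$. We use constant hazards:

- $1$ for the references;
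- $r_l^2$ for the untreated subjects of centre $l$;
- $\mathrm e^\theta r_l$ for its treated subject.

Here $r_l=\mathrm e^{\alpha_l/2}\in[1,1.1]$ and $0\le\theta\le0.01$. A subject with hazard $\lambda$ is censored at the constant rate $3/2-\lambda$. This rate is a function of the covariates, and lies in $[0.29,0.5]$. All these models obey (2) for every $L\ge1$.

The recorded time of each subject is an exponential variable of rate $3/2$, truncated at $1$. Given a time below $1$, an event is recorded with probability $2\lambda/3$. The density of one observation is therefore an affine function of $\lambda$. Consequently the joint density for a centre is a linear combination of
$$
r^{2j}\quad\text{and}\quad\mathrm e^\theta r^{2j+1},\qquad j=0,\dots,m-1, \tag{D.1}
$$
with coefficients that depend on the observations only.

### D.3. The priors

Let $s_1,\dots,s_{2m}$ be equally spaced points, with $s_1=1$ and $s_{2m}=1.1$. Let $P_1,\dots,P_{2m}$ be their Lagrange basis polynomials. Put
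$$
w_i=\frac1{2m},\qquad \nu_i=\sum_kw_kP_i(-s_k).
$$
Interpolation is exact for polynomials of degree below $2m$, so
$$
\sum_i\nu_is_i^j=(-1)^j\sum_iw_is_i^j\qquad(0\le j\le2m-1). \tag{D.2}
$$
With $d=2m-1$ we have $(i-1)!\,(2m-i)!\ge d!/2^d\ge(d/2\mathrm e)^d$. Hence
$$
|\nu_i|\le\frac{2.2^{\,d}}{(0.1/d)^d\,(d/2\mathrm e)^d}=(44\mathrm e)^d\le120^{2m}.
$$
Now define
$$
\theta_1=\frac{120^{-2m}}{2m},\qquad w_i'=w_i-\tfrac12(1-\mathrm e^{-\theta_1})(w_i-\nu_i).
$$
The $w_i'$ are non-negative by the bound on $\nu_i$, and they sum to one by (D.2) with $j=0$. Equation (D.2) also shows that, up to order $2m-1$, the even moments of $w'$ equal those of $w$, while the odd moments equal $\mathrm e^{-\theta_1}$ times those of $w$.

Under the first prior, $\theta=0$ and the $r_l$ are drawn independently from $w$. Under the second, $\theta=\theta_1$ and the $r_l$ are drawn independently from $w'$. Every function in (D.1) has the same average under both priors. The data therefore have the same distribution. The two values of $u\cdot\beta_0$ differ by at least $\theta_1\sqrt{h/37}\ge\mathrm e^{-K/h}$, which proves Theorem 2. ∎

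The dependence of the censoring on the covariates is what makes this construction work. Suppose that all subjects had the same censoring distribution. The survival functions of the untreated and treated subjects on $[0,1]$ would then be identified. These are the Laplace transforms of $r^2$ and $\mathrm e^\theta r$, and together they determine $\theta$.

### D.4. Proof of Theorem 1

The upper bound is Theorem 3(a).

For the term $1/n$ in the lower bound, take any design obeying (1). One exists for $h\ge2/n$, namely a single covariate with equally many values of each sign, all of the same magnitude, and at most one zero. Let $\Lambda_0(t)=t$ and $\tau=1$, with no censoring before $\tau$. Compare $\beta_0=0$ with $\beta_0=u/(2\sqrt n)$. The Kullback–Leibler divergence is at most $\sum_i(\mathrm e^{\eta_i}-1-\eta_i)\le\sum_i\eta_i^2=1/4$. Le Cam's two-point argument gives $\mathcal R\ge c/n$.

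If $n\ge72/h^2$, then by Theorem 2 every estimator has mean squared error at least $\frac14\mathrm e^{-2K/h}$ under one of the two priors, and hence in one of the models. If $n<72/h^2$, then $\mathrm e^{-K/h}\le1/n$ for $K\ge9$, and the exponential term is already accounted for. This proves (3). ∎
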